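# Exact Bounded Path Merging into Straight-Line Summaries: The Worst-Case Overhead of Recursion Is Θ(log\* N)

Claude

*Autonomous unpublished manuscript*

## Abstract

Path merging replaces the paths through a code region by one sequence of conditional assignments, which a solver reads as a formula. Hussein et al. proved that the transformations of Java Ranger preserve concrete semantics, provided that their fixpoint loop terminates. The loop can diverge on recursion, and it does not summarize loops, exceptions, allocation or accesses through symbolic references.

We give a path-merging algorithm for a Java-like language with all of these features, as well as arrays of symbolic length. Given a region s and budgets N and W, it always terminates and returns O((‖s‖+W)·N log\* N) assignments. The summary identifies exactly the inputs on which s stops within N steps and writes at most W heap cells, and it computes the final state for each of them. For fixed s and W, inlining can require 2^{Ω(N)} assignments, and the best earlier construction known to us requires O(N log N). We also prove that one fixed region needs Ω(N log\* N) assignments. The dependence on N is therefore optimal for straight-line summaries whose variables hold scalars or opaque references.

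## 1 Introduction

Symbolic execution analyzes a program by describing its executions with logical constraints on its inputs. Its main obstacle is the number of paths. Path merging [2, 3] reduces this number by describing a whole region at once. Java Ranger (JR) does so by rewriting the region into single assignments with conditional expressions γ(e, e₁, e₂), leaving no calls, heap updates or control flow inside the summary.

Hussein et al. [1] formalized eight of JR's transformations. Their main theorem says that if the fixpoint loop exits, the rewritten statement agrees with the original on the heap, the outputs and the return value. The loop need not exit, because it inlines recursive calls. When it does exit, calls and field accesses with unresolved receivers may remain, so the result need not be a formula. The theorem gives no bound on the size of the result.

Some budget is unavoidable, since a straight-line summary that recognized all terminating executions would decide the halting problem. The JR implementation bounds the inlining depth, but covering all executions of N steps in that way can take exponential space. A circuit for the call stack [9, 10] reduces the cost to O(N log N). Logarithmic overhead is necessary for oblivious stacks in general [11, 12], which suggests that this might be optimal.

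We show that it is not, because frames of a call stack can be recomputed. Our results are as follows.

- **Exactness and termination (Theorem 8).** Every region has a summary that is sound and complete for executions with at most N steps and W written cells. It has O((‖s‖+W)·N log\* N) assignments and is constructed in time of the same order. No reference needs to be concrete.
- **Optimality (Theorem 11).** One fixed region with no heap writes requires Ω(N log\* N) assignments. This holds even if summaries may use arbitrary operations on scalars, as long as references remain opaque.

Section 2 gives an overview and Section 3 discusses earlier work. Sections 4 and 5 define concrete executions and summaries. Sections 6–10 present five transformations and prove each sound. Section 11 combines them, and Section 12 proves the lower bound.

## 2 Overview

Consider the region `return visit(x)`, where `x` and the heap are symbolic.

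```java
Node visit(Node x) {
  if (x.op == 0) return x.next[0];
  Node y = visit(x.next[0]);
  Node z = visit(y);
  return z.next[x.val[z.key]];
}
```
*Listing 1: A method whose call tree is determined by the heap.*

Every sequence of d choices between the two call sites occurs in an execution of O(d) steps. Inlining therefore needs 2^{Ω(N)} copies of the body to cover all executions of N steps. Unrolling an interpreter needs only N copies, but each return must then retrieve `x` from a copy that depends on the input.

Our summaries keep a few frames as checkpoints and recover the others by replay. They use O(log\* N) levels of increasingly sparse checkpoints. The difficulty is that a replay needs a stack of its own. Treating it recursively multiplies the cost at every level and gives N·2^{O(log\* N)}. We avoid this by using two properties of replays: their sequences of calls and returns are already known, and many of them can run side by side. Under these conditions, constant overhead suffices.

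The five transformations are:

1. **Machine creation**, which turns the region into a stack machine.
2. **Coarsening**, which splits a long run into short runs.
3. **Batching**, which evaluates many known runs at constant cost per step.
4. **Stack elimination**, which schedules the replays of all levels on shared code.
5. **Advice elimination**, which computes the schedule inside the summary.

## 3 Related Work

The closest work is [1], which formalizes JR [2], itself a development of veritesting [3]. Porncharoenwase et al. [4] prove soundness and completeness of symbolic evaluation with merging for a core of Scheme. Webbers et al. [5] prove soundness and bounded completeness for a lazy calculus under a depth bound. Voogd et al. [6] derive correct and complete symbolic semantics from a rule format. Bounded exactness is thus an established goal, and conditional expressions are a standard encoding of symbolic memory [7]. Our contribution is to achieve exactness for recursive heap-manipulating regions with optimal dependence on N.

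DAG inlining [8] shares method bodies between mutually exclusive calls. It remains exponential on Listing 1, where any two call contexts of depth d occur together in an execution of O(d) steps. The oblivious simulation of Pippenger and Fischer [9] and the stack circuits of Zahur and Evans [10] give summaries of size O(N log N). The lower bounds of [11, 12] concern stacks of externally supplied data, which cannot be recomputed. Our lower bound follows them in counting dependencies at several scales.

Recomputing stack contents is a classical way to save space [13, 14, 15]. Our checkpoint hierarchy is close to the compressed stack of Barba et al. [16]. Those algorithms may branch on their data, whereas a summary must use one sequence of assignments for all inputs. The graph used for batching is inspired by embeddings of trees in butterfly networks [17], with the added requirement that the resulting program be acyclic. Section 10 uses the familiar device of tabulating very small subproblems.

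## 4 Semantics of Concrete Execution

### 4.1 Concrete Grammar

Values are *scalars* (integers and Booleans) or *references*. Every variable and field has a fixed sort. Expressions use the arithmetic, logical, bitwise and shift operators of [1], together with γ. All operators are total. References are *opaque*: expressions can only copy them, select between them and test them for equality.

A region and its methods consist of labelled instructions:

> x := e | if e | get(x,z,f,i) | put(z,f,i,y) | new(x,c) | invoke(x,z,sig,ȳ) | return y | throw y | end

Instructions name their successors, and `if` and `invoke` have two each. The instruction `end` occurs only in the region itself. A finite table Θ, with a default entry, maps classes and signatures to methods. The formal parameters of a method are determined by its signature. We write ‖s‖ for the total length of the region s, its methods and Θ.

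### 4.2 Concrete Environment and Rules

An initial state consists of locals Δ, an allocation counter ν and a total heap H₀. A heap assigns a value to every *cell* (r,f,i), where r is a reference, f a field and i an integer. Ordinary fields use index 0, and an object's class is stored in a field. Each instruction takes one step.

- Assignments and conditionals have their usual meaning.
- `get` reads cell (z,f,i) into x, and `put` writes y to that cell.
- `new` increments ν, assigns freshRef(ν) to x and writes its class field. The function freshRef is injective, and infinitely many references lie outside its range.
- `invoke` saves the label and locals and enters the method selected by Θ for the class of z. It binds the formals and gives the other locals default values.
- `return` and `throw` restore the last saved frame and assign their argument to the target of its `invoke`. Execution continues at the first or second successor, respectively.
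- If no frame is saved, `return` and `throw` stop with the corresponding *outcome*. The instruction `end` stops with outcome ⊥.

Loops, switches, handlers and run-time checks are expressed by branches. An array is an object with a length field and an indexed field, so its length may be symbolic.

The well-sorted statements of [1] translate directly: φ-statements become copies at the ends of branches, and their type map η becomes the class field. By induction on derivations, each evaluation in [1] is matched by a stopping execution with the same results.

An execution **fits (N,W)** if it stops within N steps and writes at most W distinct cells.

## 5 Summaries and Their Environment

### 5.1 Exact Summaries

A *summary* is a sequence of assignments to distinct variables, each holding a scalar or a reference. A right-hand side is an atom, one operator or γ applied to atoms, freshRef(a), or a read H₀(a,f,a′) of the initial heap. Atoms are literals, inputs from Δ and ν, or previously assigned variables. A summary therefore evaluates on every initial state.

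Its outputs are a Boolean `done`, locals, an outcome, an allocation counter and W optional cell–value pairs. The summary is **exact for (N,W)** if the following hold on every initial state:

1. `done` is true if and only if the execution fits (N,W).
2. In that case the outputs give the final locals, outcome and counter, and the final heap is H₀ overwritten by the output pairs.

### 5.2 Stack Machines

A *machine* has a type of *records*, which are tuples of values, and a step function F, which may depend on H₀. Every record has a *tag* in {push, pop, none}.

A *run* q₀,…,qₙ of length n starts with an empty stack. Step t, for 0 ≤ t < n, is defined as follows.

- If q_t has tag pop, the top record q_a is removed and q_{t+1} = F(q_t,q_a).
- Otherwise q_{t+1} = F(q_t,q_t), and q_t is pushed if its tag is push.

We consider only runs that never pop an empty stack. Records on the stack are called *frames*. The *shape* of a run is the sequence of tags of q₀,…,q_{n−1}.

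**Replay property.** If q_a is still on the stack at time t > a, then q_a,…,q_t is itself a run. Indeed, none of these steps inspects a frame below q_a.

Put κ = ‖s‖+W. All our records have O(κ) fields. A *unit* is a block of O(κ) assignments. For example, a *switch*, which selects one of two records using γ, is one unit. A *gate* is one evaluation of F. We count gates separately until we specify how F is implemented. Logarithms have base 2, and log\* n is the number of applications of log needed to bring n to at most 1.

### 5.3 Advice and Routing

An *advised program* is a summary that may also assign to a Boolean variable any function of the tags computed earlier. Such an assignment counts as a unit. A run is *known* at a point in the program if earlier tags determine its shape.

When we move records according to shapes, the program contains switches for all the alternatives, and advice sets them. Unselected parts may compute arbitrary values. This is harmless because all operations are total.

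We use three published constructions.

- **Stack circuits** [9, 10]. Starting from an empty stack, m successive conditional pushes and pops can be served with O(m log m) switches and Boolean operations, without advice. Each answer is available before the next request.
- **Superconcentrators** [18]. There are acyclic graphs with m inputs, m outputs and O(m) edges in which any k inputs can be joined to any k outputs by vertex-disjoint paths.
- **Permutation networks** [19]. A network of O(m log m) switches can realize every permutation of m records.

A superconcentrator gives an advised program of O(m) units that moves any k selected records to the first k positions, in an order known to the advice. The reversed graph carries answers back along the same paths. Adding a permutation network gives a *gather*: up to k of m records can be delivered in any prescribed order with O(m + k log k) units.

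## 6 TR₁: Machine Creation

A record holds the label, the locals, ν, and a buffer of W optional cell–value pairs. It also holds a flag marking the outermost activation, and a status, which is running, overflow or an outcome.

A running record has tag push at an `invoke`. It has tag pop at a `return` or `throw` that is not outermost. All other records have tag none.

The function F executes the current instruction. A read uses the matching buffer entry, or H₀ if there is none. A write replaces the matching entry or fills a free one, and signals overflow if neither exists. On a pop, the caller's label, locals and flag come from the popped record, while ν and the buffer come from the current record. A record that is not running stays unchanged.

### 6.1 Machine Creation is Sound

**Lemma 1.** The function F can be implemented by one unit. Any summary that computes q_N from the initial record becomes exact for (N,W) after adding O(1) units.

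*Proof.* We claim that, until the execution stops or overflows, the following hold after t steps:

- q_t contains the concrete label, locals and counter;
- the machine's frames contain the concrete saved labels and locals;
- the buffer has one entry for each cell written so far, holding its current value.

The claim holds initially. Assignments and branches affect only the first item. The third item implies that reads, including the class read for dispatch, return the concrete value. Writes and allocations preserve the third item unless they touch a (W+1)-st cell, which is exactly when overflow occurs. Calls and returns save and restore the same data in both semantics.

The claim follows by induction. Hence the status of q_N is an outcome exactly when the execution fits, and then q_N contains the required outputs.

To implement F, evaluate the operands of every instruction and compare every label with the current label. Select each new local by a γ-chain over the instructions that assign it, with further cases for entering and leaving a method. These chains, the chain for the next label and the lookup in Θ have total length O(‖s‖). A step accesses at most one cell. Its address is selected by another chain and compared with the W buffer entries. The total is O(κ). ∎

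For a region without calls, N copies of F already give a summary of linear size. The remaining transformations deal with the stack.

## 7 TR₂: Coarsening

Fix a machine and an integer Λ ≥ 1. Extend each record q_t by three counters: the time t, the stack height h(q_t), and the time top(q_t) at which the top frame was pushed. The step function maintains these with O(1) extra assignments. In particular, a pop copies `top` from the popped record. The counters depend only on the shape.

Coarsening simulates a run of length n while storing only some frames, called *checkpoints*. It maintains this invariant:

> Every frame q_b on the simulated stack has a checkpoint at or below it, and the nearest one, q_a, satisfies b − a < Λ.

The simulation proceeds in *phases*. A phase that starts with current record q does the following.

1. If h(q) > 0, pop the top checkpoint c. Starting from c with an empty auxiliary stack, replay up to and including step top(q).
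2. Make q the current record again, keeping the auxiliary stack.
3. Run forward until Λ steps have been made, time n is reached, or the next step would pop the empty auxiliary stack. Let q′ be the resulting record. Track the minimum height m from q to q′ and the last record c′ of that height.
4. Push c back if it exists and m > h(c). Then push c′ if h(q′) > m.

### 7.1 Coarsening is Sound

**Lemma 2.** There are an *outer* and an *inner* machine, whose records consist of O(1) original records and counters, with these properties.

1. An inner step costs one original gate and O(1) units. An outer step costs one inner run of length 2Λ+1 and O(1) units.
2. Started from q₀ and n, the outer machine holds qₙ after any number of steps that is at least 6⌈n/Λ⌉.
3. Every original step is performed by some gate of the inner runs, and every gate whose result is used performs an original step. This correspondence, and the shapes of all outer and inner runs, depend only on the original shape.

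*Proof.* By the invariant, item 1 of a phase takes at most Λ steps. By the replay property, it reconstructs the simulated stack from c upward. Item 3 therefore continues the original run correctly.

Exactly the lowest m old frames survive the phase. The frame c occupies position h(c)+1, so it survives exactly when m > h(c). New frames remain exactly when h(q′) > m. In that case c′ is the lowest of them, and the others were pushed fewer than Λ steps after it. Item 4 thus restores the invariant.

Consider the phases up to the one that reaches time n. At most ⌈n/Λ⌉ of them make Λ forward steps or reach time n, and each of these increases the number of checkpoints by at most one. Every other phase empties its auxiliary stack and so decreases that number by one. Hence 2⌈n/Λ⌉ phases suffice. Later phases change nothing.

The inner machine performs items 1–3 and then idles until it has made 2Λ+1 steps. Its record holds the record being advanced, q, c′ and counters. It copies the tag of the record being advanced when it performs an original step. Otherwise it has tag none and discards the result of its gate.

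The outer machine uses three steps per phase: one for the conditional pop and the inner run, and two for the conditional pushes. In the last two steps the inner run idles. A checkpoint is a designated field of the pushed outer record. Every decision depends only on tags and counters, which proves property 3. ∎

## 8 TR₃: Batching

This transformation evaluates many independent known runs together. We first allow an exponential number of runs and then reduce that number by coarsening.

A run of length b defines a tree on the times 0,…,b. For t < b:

- If q_t has tag none, then t+1 is the *next* child of t.
- If q_t has tag push, then t+1 is the *down* child of t. If q_t is popped at step u, then u+1 is also the *next* child of t.

Every positive time has exactly one parent. The following procedure receives q_t and returns the last record in the subtree of t.

```text
Eval(t, q):
  v := q
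  if t has a down child t':  v := Eval(t',  F(q, q))
  if t has a next child t'': v := Eval(t'', F(v, q))
  return v
```

Its correctness follows by induction. If q_t is popped at step u, the subtree of its down child consists of t+1,…,u, so the second gate computes F(q_u,q_t) = q_{u+1}. In particular, Eval(0,q₀) = q_b.

### 8.1 Batching is Sound

**Lemma 3.** Let b ≥ 1 and p₀(b) = 8^b·b·(4b²−b)^{2b}. An advised program with O(b·p₀(b)) gates and units evaluates any p₀(b) known runs of length b and returns their last records in input order. Each step is performed by a gate determined by the shapes. The results of all other gates are discarded.

*Proof.* **Sites.** Put D = 4b². A *site* is a pair (d,x) with 1 ≤ d ≤ 2b and x ∈ {1,…,D}^{2b}. With e_d the d-th unit vector, define the injective partial maps

$$\mathrm{down}(d,x)=(d+1,x),\qquad \mathrm{next}(d,x)=(d,x+e_d).$$

A site is a *root* if d ≤ b and all coordinates of x are at most D−b. There are ρ = b(D−b)^{2b} roots. They form a fraction ½(1−1/(4b))^{2b} ≥ ¼ of all sites. The tree of a run has depth at most b, so it can be placed at any root by following down and next.

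**Load.** Order the 8^b·ρ runs by shape and divide them into 8^b consecutive groups of ρ. This takes 3b stages of halving with superconcentrators, for O(b·p₀(b)) units. Place the runs of each group at distinct roots.

For a fixed word over {down, next}, at most one root is mapped to a given site. A group whose runs all have the same shape therefore puts at most b+1 tree vertices on each site. Any other group puts fewer than 2^{b+1} there, since this bounds the number of words. There are at most 3^b shapes, so fewer than 3^b groups contain different shapes. The load of every site is consequently at most

$$(b+1)8^b+3^b2^{b+1}\le K:=(b+3)8^b.$$

**Program.** Give each site v a set of K lanes, each able to execute one call of Eval. Its code has three parts.

- A_v concentrates the arguments that arrive from its at most two predecessor sites and its root inputs. It then computes F(q,q) in each lane.
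- B_v receives the results from down(v) and evaluates the second gate of Eval in each lane.
- C_v receives the results from next(v), selects the return values, and sends them back through the reversed concentrator.

Each part has size O(K), so all sites together have size O(Kρ) = O(b·p₀(b)). Reversing the halving stages returns the final records to input order.

**Acyclicity.** The dependencies are generated by

$$A_v\to B_v\to C_v,\quad A_v\to A_{\mathrm{down}(v)},\quad C_{\mathrm{down}(v)}\to B_v,\quad B_v\to A_{\mathrm{next}(v)},\quad C_{\mathrm{next}(v)}\to C_v.$$

For v = (d,x), give A_v, B_v and C_v the respective keys

$$(x_1,\dots,x_d),\qquad (x_1,\dots,x_d,\infty,0),\qquad (x_1,\dots,x_{d-1},\infty,-x_d).$$

Every dependency strictly increases the key in lexicographic order, with proper prefixes first. Listing the parts by key therefore gives a straight-line program. ∎

**Lemma 4.** For B ≥ 2, put p(B) = p₀(2⌈log B⌉+1) = 2^{O(log² B)}. The conclusions of Lemma 3 hold for p(B) known runs of lengths at most B, with O(B·p(B)) gates and units, except that a step may be performed more than once.

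*Proof.* Coarsen each run with Λ = ⌈log B⌉, supplying its length by O(log B) advice bits. Run the outer machines side by side for 6⌈B/Λ⌉ steps. Give each its own stack circuit, at a cost of O((B/Λ) log B) = O(B) units.

By Lemma 2, the p(B) inner runs of each outer step are known. Lemma 3 evaluates them with O(Λ·p(B)) gates and units. Summing over the outer steps gives the bound, and Lemma 2(3) identifies the steps performed by the gates. ∎

Unused inputs of this program are treated as runs of length 0.

## 9 TR₄: Stack Elimination

We now evaluate one run whose shape is not known in advance. The first execution of each step uses an *ordinary gate*. Replays use *rounds*. A round consists of g gates, all of whose inputs precede all of their outputs. The result of a gate in a round is used only when the advice designates that gate as repeating a step already executed by an ordinary gate.

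### 9.1 Levels and Stores

Fix n, g ≥ 2 and define

$$B_0=1,\quad B_1=64,\quad B_{j+1}=2^{\lceil\sqrt{B_j}\rceil}\ \ (j\ge1),$$

$$P_0=1,\quad P_j=g\,p(B_j)\ \ (j\ge1),\qquad E_j=P_jB_j.$$

Let L be the largest j with E_j ≤ n, and put ℓ = L+1. The numbers z_j = (log B_j)/4 satisfy z₂ = 2 and z_{j+1} ≥ 2^{z_j} for j ≥ 2, so ℓ = O(log\* n). The formula for p also gives

$$P_j\ge2P_{j-1},\qquad \log E_{j+1}=O(B_j+\log g).\tag{1}$$

Divide the steps into aligned *level-j blocks* of length B_j. These partitions are nested. A frame is a *level-j leader* if it is the lowest frame on the stack that was pushed in its level-j block. This status does not change while the frame exists.

A level-j leader is *old* once its block has ended, and *young* until then. Each level has at most one young leader. An old level-j leader is also an old level-(j−1) leader. Between steps, every frame is an old level-0 leader.

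The old level-j leaders form a list 𝓛_j that changes as a stack. It receives at most one push per block. Hence:

> During n steps, 𝓛_j has at most n/B_j pushes and at most n/B_j pops. (2)

The program keeps the young leaders in registers and has a *store* S_j for each level j ≤ L. Between steps, it maintains the following invariant:

> S_j holds a top segment of 𝓛_j. This segment is either all of 𝓛_j or has at least P_j entries. The store S_L holds all of 𝓛_L. (3)

### 9.2 Stack Elimination is Sound

**Lemma 5.** An advised program computes qₙ from q₀ with O(n) ordinary gates, O(nℓ/g) rounds and O(nℓ² log g) units.

*Proof.* **Layout.** The program consists of T = 27nℓ consecutive *slots*. It has O(ℓ) registers, holding the young leaders, the current record and the popped frame. Each register is carried from one slot to the next through O(1) switches.

Every slot divisible by ℓ contains an ordinary gate. Every slot divisible by B_j contains a *port* of S_j, at which one push or pop can be requested. Every slot divisible by g contains c rounds, where c is a constant such that the program of Lemma 4 has at most c·B·p(B) gates.

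The store S_L is one stack circuit. For 1 ≤ j ≤ L, divide the slots into *level-j epochs* of length 3E_j, and put C_j = E_j/B_{j−1}. In each such epoch, S_{j−1} is a new stack circuit. It is loaded with at most C_j entries and then serves 3C_j ports.

At the end of the epoch, a gather chooses the entries for the next circuit. Normally it keeps the top C_j entries, or all entries if there are fewer. We call this a *truncation* if entries are lost. Since C_j ≥ P_j ≥ 2P_{j−1}, truncation preserves (3).

**Refills.** Each level-j epoch also contains code that can refill S_{j−1}, provided that S_j satisfies (3).

In the first third of the epoch, this code pops P_j−1 entries of S_j, or all of them if there are fewer. In the second third, it pushes them back in reverse order. Each third contains P_j ports of S_j, so these connections are fixed in advance. Together with the young leader, if any, we now have at most P_j consecutive leaders from the top of level j.

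In the last third, the code replays from each of these leaders up to the last frame of its block that is still on the stack. These are known runs of length less than B_j. They are evaluated by g copies of the program of Lemma 4, whose i-th gates all use the i-th round of this third. There are cE_j/g = c·B_j·p(B_j) such rounds, as required. Each round has O(gℓ) switches that select the level using it.

The replays recover every frame from the lowest selected leader upward. The final gather loads S_{j−1} with the old level-(j−1) leaders among them. There are at most P_jB_j/B_{j−1} = C_j of these. Afterward, S_{j−1} either holds all of 𝓛_{j−1} or contains P_j−1 ≥ P_{j−1} old level-j leaders. In both cases it satisfies (3).

**Schedule.** For each step of the run, perform the following actions one after another. Each action waits for the next suitable slot or epoch.

1. If the step pops a frame, pop that frame from every store at whose level it is an old leader. By (3), it is on top of these stores, and S₀ supplies its value.
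2. Execute the step at an ordinary gate and update the registers.
3. For every block that has just ended, push its leader, if any, onto the corresponding store.
4. For j = L,…,1 in this order, refill S_{j−1} if it violates (3).

The order in action 4 ensures that S_j satisfies (3) when it is used. The invariant is therefore restored after every step. All choices depend only on tags already computed, so advice can make them.

**Length of the schedule.** Consider an interval that ends with a refill of S_{j−1} and starts at its previous refill, or at the beginning of the run.

Suppose that the interval contains a truncation of S_{j−1}. After the last one, and after any temporarily removed entries have been restored, the store has at least C_j entries. At the end it has fewer than P_{j−1} ≤ C_j/2. So 𝓛_{j−1} had at least C_j/2 pops. By (2), there are at most 2n/E_j such intervals.

Suppose that it contains no truncation. A store holding its whole list would then continue to do so and would need no refill. The interval must therefore start with a refill that supplied P_j−1 old level-j leaders. At least P_j−P_{j−1} ≥ P_j/2 of these were popped. By (2), there are again at most 2n/E_j such intervals.

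A refill takes at most 6E_j slots, including waiting. Refills thus take at most 24n slots per level. By (2), actions 1 and 3 take at most 2n slots per level. Action 2 takes at most nℓ slots altogether. The schedule therefore finishes within T slots.

**Size.** There are T/ℓ = O(n) ordinary gates and at most cT/g rounds. Registers and round selectors use O(Tℓ) units. By (1), a level-j epoch uses

$$O(E_j+C_j\log C_j)=O(E_j\log g)$$

units. Since 3E_j ≤ T, each level uses O(T log g) units, even counting an incomplete last epoch in full.

Finally, n < E_{L+1} and (1) give log T = O(B_L + log g). So S_L uses O((T/B_L) log T) = O(T log g) units. The sum is O(Tℓ log g). ∎

The number of units in Lemma 5 is still too large. We reduce it by applying the lemma to a coarsened machine.

**Lemma 6.** If the step function costs O(1) units, an advised program computes qₙ from q₀ with O(n log\* n) units.

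*Proof.* Put λ = max(2, log\* n), Λ = λ² and g = p(2Λ+1). Then log g = O(log² λ). Coarsen with parameter Λ, and apply Lemma 5 to the outer run, whose length is n′ = 6⌈n/Λ⌉ = O(n/Λ).

Implement each ordinary gate by running the inner machine with a stack circuit. This costs O(Λ log Λ) units and computes every tag of that inner run.

A useful gate in a round repeats an earlier outer step, so its inner run is known. Lemma 4 therefore implements a whole round with O(gΛ) units. The total is

$$O\Big(n'\Lambda\log\Lambda+\frac{n'\lambda}{g}\,g\Lambda+n'\lambda^2\log g\Big)=O(n\log\lambda+n\lambda+n\log^2\lambda)=O(n\lambda).\qquad∎$$

## 10 TR₅: Advice Elimination

We use Lemma 6 only on runs so short that the truth table of each advice function fits in an integer of O(log N) bits.

### 10.1 Advice Elimination is Sound

**Lemma 7.** If the step function costs O(1) units, then for N ≥ 2 a summary without advice computes q_N from q₀ with O(N log\* N) units. Its auxiliary integers have O(log N) bits. On a word RAM, it can be constructed in time O(κN log\* N).

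*Proof.* Coarsen with Λ = ⌈log N⌉ and use a stack circuit for the outer machine. This reduces the task to O(N/Λ) runs of length 2Λ+1, together with O(N) units. Apply the same reduction twice more to the inner runs. We obtain O(N/n) runs of length n = O(log log log N), together with O(N) units. Their step function still costs O(1) units.

Implement each short run by Lemma 6. The resulting program has O(n log\* n) units and computes m = O(n log\* n) tag bits. Within each copy, maintain an integer w, initially 0. After each tag bit t, replace w by 2w + γ(t,1,0).

Every advice bit is a function of w. Replace its assignment by

$$x:=\big(((A\gg w)\mathbin{\&}1)==1\big),$$

where the literal A is the truth table of that function. This preserves all values and increases the size by a constant factor. Since m = o(log log N), the literal has at most 2^m = O(log N) bits. The other auxiliary integers are counters, bounded by a polynomial in N.

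The small program and its tables are constructed only once. Superconcentrators and routings can be found by exhaustive search. Tables are filled by simulating the schedule on every tag history, with arbitrary entries for histories that describe no run. This takes time 2^{poly(m)} = O(N). The remaining work consists of writing out stack circuits and copies of the small program. ∎

## 11 Path-Merging Algorithm

```text
Input:  region s with method table Θ, budgets N ≥ 2 and W ≥ 0
1. Build the machine of s with a buffer of W entries.        (TR1)
2. Coarsen three times, using circuits for the outer stacks. (TR2)
3. Build the advised program for the innermost runs.         (TR3, TR4)
4. Replace its advice by table lookups.                      (TR5)
5. Emit the assignments and read the outputs from q_N.
```
*Algorithm 1: Bounded summarization.*

### 11.1 The Path-Merging Algorithm is Sound and Complete

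**Theorem 8.** For every region s of Section 4 and all N ≥ 2 and W ≥ 0, Algorithm 1 terminates and returns a summary that is exact for (N,W). The number of assignments and the construction time on a word RAM are

$$O\big((\|s\|+W)\,N\log^*N\big).$$

*Proof.* By Lemma 1, the machine has a step function of one unit, and computing q_N suffices for exactness. Lemma 7 computes q_N with O(N log\* N) units, each containing O(‖s‖+W) assignments, within the stated time. ∎

**Corollary 9.** Let Φ be the conjunction of the summary's assignments, read as equations, and let π be any path condition on initial states.

1. The models of π ∧ Φ ∧ `done` correspond bijectively to the executions that start in π and fit (N,W), and they give the final states of those executions.
2. The formula π ∧ Φ ∧ ¬`done` describes exactly the remaining initial states in π.
3. If every execution from π stops within N steps and W = N, then the second formula is unsatisfiable.

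*Proof.* Every initial state extends to exactly one model of Φ, because each variable is defined once from earlier values by a total operation. Theorem 8 then gives the first two claims. The third follows because a step writes at most one cell. ∎

The third case includes, for large enough N, every region of [1] from which inlining removes all calls, since that language has no loops. For these regions we recover the agreement on heaps, outputs and return values proved in [1], now for the final formula. The first two cases also apply when inlining diverges or a receiver cannot be resolved.

### 11.2 Termination and Other Limitations

**Termination.** Algorithm 1 replaces JR's fixpoint loop. We do not claim that the original loop terminates. Executions outside the budget are identified but not summarized.

**Summary language.** As in JR, summaries have no array-valued variables and no guessed values. If array-valued variables are allowed, the stack can be passed to the solver and linear size is immediate. Our lower bound does not cover that language or general relational encodings.

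**Scope of the bounds.** We do not claim that the factor ‖s‖+W is optimal. The constants are large, and we make no claim about solver time. The construction has not been implemented or machine-checked.

## 12 Case Study: A Region with No Smaller Summary

We return to Listing 1. Its fields `next` and `val` are indexed fields, and Θ dispatches every call to `visit`. In this section a summary may apply *any* function to all earlier scalars in a single assignment.

Fix an exact summary with M assignments. Number them 1,…,M, and give the input `x` number 0.

### 12.1 Inputs that Force the Order of Reads

A depth-first traversal of a full binary tree has one event for each leaf, and an *entry* and an *exit* event for each internal vertex. Number the events 0,…,T−1. Choose distinct objects x₀,…,x_T that are not null, not literals of the summary and not values of freshRef. Define a heap as follows.

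- For a leaf or entry event t, set x_t.next[0] = x_{t+1}. Set x_t.op to 0 for a leaf and to 1 for an entry.
- For an exit t with matching entry a, choose integers α_t and β_t, and set

$$x_t.\mathrm{key}=\alpha_t,\qquad x_a.\mathrm{val}[\alpha_t]=\beta_t,\qquad x_t.\mathrm{next}[\beta_t]=x_{t+1}.$$

All other cells hold default values. By induction on the tree, `visit(x₀)` returns x_T in O(T) steps. Choose n = Θ(N) so that the execution fits whenever T ≤ n.

For such a tree, the summary must output x_T. The object x_{t+1} can first be obtained only by reading a cell of x_t. Thus every x_t occurs in the summary. If τ_t is the number of the first variable holding it, then 0 = τ₀ < τ₁ < … < τ_T ≤ M.

**Lemma 10.** For every tree with T ≤ n, the integers α_t and β_t can be chosen so that, for every exit t with entry a, some assignment strictly between τ_t and τ_{t+1} reads a cell of x_a.

*Proof.* Choose all these integers independently and uniformly from {1,…,Z}, where Z > 2MT. Fix an exit t.

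Reset the cells x_t.key and x_a.val[α_t] to their defaults. The modified heap does not depend on α_t. On that heap, the summary therefore reads x_a.val[α_t] with probability at most M/Z. The evaluations on the two heaps agree until one of the two cells is read. So, except with probability M/Z, the original evaluation reads x_t.key before any read of x_a.val[α_t].

Apply the same argument to the cells x_a.val[α_t] and x_t.next[β_t]. Resetting them gives a heap independent of β_t. Except with probability M/Z, the first cell is read before any read of the second.

By the union bound, some choice gives both orders for all exits. Assignment τ_{t+1} reads x_t.next[β_t], and every read of x_t.key comes after τ_t. The first read of x_a.val[α_t] lies between them. ∎

### 12.2 The Lower Bound

**Theorem 11.** For any W ≥ 0, every summary of Listing 1 that is exact for (N,W) has Ω(N log\* N) assignments, even if arbitrary scalar functions are allowed.

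*Proof.* Let N be large and put c = ⌈M/n⌉. We may assume c ≤ log\* n, since otherwise the bound holds.

Draw an *edge* from each numbered reference variable to each assignment that uses it. There are at most 2M ≤ 2cn edges. The *length* of an edge is the difference between the numbers of its endpoints.

**Choosing the tree.** A *spine of y copies* of a tree is a chain of y internal vertices linked through right children. Each vertex has a copy of the tree as its left subtree, and the last right child is a leaf.

Let 𝒯₀ be a leaf, and let 𝒯_j be a spine of y_j copies of 𝒯_{j−1}. Its number of events satisfies k₀ = 1 and

$$k_j=y_j(k_{j-1}+2)+1\le y_jk_{j-1}(1+3/k_{j-1})\le4y_jk_{j-1}.\tag{4}$$

To choose y_j, put D_j = 2^{11}·c·k_{j−1} and consider the intervals

$$I_j(y)=(\,y/4,\ 128\,c\,k_{j-1}\,y\,],\qquad y=D_j,\ D_j^2,\ \dots,\ D_j^{D_j}.$$

These D_j intervals are disjoint. We can therefore choose y_j so that:

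> At most 2cn/D_j = n/(1024·k_{j−1}) edges have length in I_j(y_j). (5)

Let L be the largest j with 2k_j ≤ n. We have k_j ≤ D_j^{D_j+1}, and D_j ≤ k_{j−1}² for j ≥ 2. Hence log\* k_j ≤ log\* c + O(j). Since 2k_{L+1} > n and c ≤ log\* n, it follows that L = Ω(log\* n).

Our input tree is a spine of ⌊n/(2k_L)⌋ copies of 𝒯_L. It has at most n events. Let m_j be the number of copies of 𝒯_j in this construction. Then m_L·k_L ≥ n/4. Since k_j ≥ 2^{11j}, the product of the numbers 1+3/k_j over j ≥ 1 is at most 2. By (4),

$$m_jk_j\ge n/8\qquad(1\le j\le L).\tag{6}$$

Evaluate the summary on the heap supplied by Lemma 10.

**Exit windows.** Consider a copy of 𝒯_j with events u,…,u+k_j−1. The exits of its spine are its last y_j events. Let e be the first of them. The copy's *exit window* is the interval (τ_e, τ_{u+k_j}] of assignments. Exit windows are pairwise disjoint over all copies and all levels, because the corresponding intervals of events are disjoint.

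Call the copy *slow* if its exit window has at least k_j/8 assignments. Call it *wide* if τ_{u+k_j} − τ_u > 32c·k_j.

**Claim.** If a copy is neither slow nor wide, at least y_j/4 edges with length in I_j(y_j) end in its exit window.

Let a₁,…,a_{y_j} be the entries of its spine. Consecutive entries differ by k_{j−1}+1. For each i ≥ 2, Lemma 10 gives a read of x_{a_i} in the exit window.

Trace the receiver of this read backward. At a copy assignment or a γ, follow the selected operand, which holds the same object. At a heap read that yields x_h, follow the receiver, which holds x_{h−1}. Stop at the first edge whose source is numbered at most τ_e. There are two cases.

- The source holds some x_h with a_{i−1} < h ≤ a_i. Call i *stored*.
- Otherwise, the trace passes through variables in the window that hold each of the k_{j−1}+1 objects x_h with a_{i−1} < h ≤ a_i.

Different indices in the second case account for different assignments. The copy is not slow, and k_j ≤ 2y_j(k_{j−1}+1). So fewer than y_j/4 indices fall in the second case, and at least y_j − 1 − y_j/4 ≥ y_j/2 are stored.

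The edges of the stored indices have distinct sources in [τ_u, τ_e] and targets in the exit window. At most y_j/4 of these sources exceed τ_e − y_j/4. Hence at least y_j/4 of the edges have length greater than y_j/4. Since the copy is not wide, their lengths are at most 32c·k_j ≤ 128c·k_{j−1}·y_j. This proves the claim.

**Counting.** At level j, the differences τ_{u+k_j} − τ_u sum to at most M, and M ≤ 8c·m_j·k_j by (6). So at most a quarter of the copies are wide.

Suppose that fewer than half of the copies are slow. Then at least a quarter satisfy the hypothesis of the claim. By (4) and (6), the number of edges with length in I_j(y_j) is at least

$$\frac{m_jy_j}{16}\ge\frac{m_jk_j}{64\,k_{j-1}}\ge\frac{n}{512\,k_{j-1}},$$

which contradicts (5).

At least half of the copies at each level are therefore slow. Their exit windows contain at least m_j·k_j/16 ≥ n/128 assignments. Since all exit windows are disjoint, M ≥ Ln/128 = Ω(N log\* N). ∎

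## 13 Conclusion

Within explicit budgets on steps and written cells, path merging can be made terminating, sound and complete for regions with recursion, loops, exceptions, allocation, arrays and symbolic references. For a fixed region and write budget, the worst-case size of a straight-line summary over scalars and opaque references is Θ(N log\* N). The optimal joint dependence on N, W and the size of the code remains open.
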